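# A square-root trade-off between envy and waste in strategyproof matching with few colleges and bounded exchange rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hereditary distributional constraints, no strategyproof matching mechanism is both fair and weakly nonwasteful. Cho et al. (2024) relaxed fairness to envy-freeness up to $k$ peers (EF-$k$) and asked whether a fixed $k$ is compatible with weak nonwastefulness. We study this trade-off for $n$ students and a fixed number of colleges.

A matching has *waste* at most $w$ if no college that some student prefers to her assignment could take more than $w$ additional students. A constraint has *exchange rate* $\rho$ if adding one student to a college never costs another college more than $\rho$ seats. Arbitrarily overlapping regional quotas have rate 1.

For every fixed rate, we give a deterministic, strategyproof mechanism that achieves $k,w=O(\sqrt n)$ at every preference profile. For large $n$, it can instead achieve $w=\varepsilon n$ with $k=O(1/\varepsilon)$. The hidden constants are in general exponential in the number of colleges.

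Conversely, six colleges and a nonconvex constraint of rate 2 force $(k+1)(k+w+1)>n/174$. Both guarantees are therefore of optimal order for at least six colleges and rate at least 2. Without a bound on the rate, six colleges force $k+w=\Omega(n)$. The lower bounds also cover randomized mechanisms whose guarantees hold ex post.

## 1 Introduction

Centralized matching markets often face constraints that involve several institutions at once. Hospitals in one prefecture share a regional quota [8], and projects compete for indivisible resources [14]. Many such constraints are *hereditary*: a feasible matching stays feasible when students are removed. A designer would like a mechanism that is strategyproof, creates no justified envy, and leaves no wanted seat empty.

For hereditary M♮-convex constraints this can be achieved. Generalized Deferred Acceptance is strategyproof, fair, and weakly nonwasteful [12, 13]. However, M♮-convexity can fail as soon as two quota systems cross, such as one by geography and one by specialty. For general hereditary constraints the three properties are incompatible [2].

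Cho et al. [1] responded by introducing EF-$k$, which allows each student justified envy toward at most $k$ others. They gave a Pareto efficient mechanism for which $k$ can be $n-1$. They also gave a mechanism with any prescribed $k$, but only a very weak efficiency guarantee. They asked whether a strategyproof mechanism can combine a fixed $k$ with a stronger guarantee, such as weak nonwastefulness. Behind this question is a quantitative one: how much envy and waste does strategyproofness force once M♮-convexity fails?

Our first goal is to prove lower bounds. We measure waste by the number $w$ of additional students that a wanted college could still take. We classify constraints by their exchange rate $\rho$, the number of seats that one additional student can cost another college. With six colleges and $\rho=2$, strategyproofness forces $(k+1)(k+w+1)=\Omega(n)$. With six colleges and unbounded $\rho$, it forces $k+w=\Omega(n)$. In particular, no fixed $k$ is compatible with weak nonwastefulness, or even with waste $o(n)$.

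Our second goal is to attain the first of these bounds. For any fixed number of colleges and any fixed $\rho$, we construct a deterministic strategyproof mechanism with $k=O(n/w)$, for every $w\le n$ above a constant multiple of $\sqrt n$. It covers overlapping regional quotas, multiple budget constraints, and the resource constraints used in the experiments of [1]. Feasibility and strategyproofness are exact, and nothing is assumed about preferences. Thus, in a large market, tolerating waste $\varepsilon n$ makes $k$ independent of the number of students.

Three limits should be noted.

- The constants are exponential in the number of colleges. For regional quotas, the exponent can be replaced by the number of regions.
- The mechanism does not achieve $w=0$.
- Tightness concerns the class of constraints of a given rate $\rho\ge2$. We do not prove it for regional quotas alone.

Several earlier works are close. Kamada and Kojima [10] show, for a stability notion involving regional preferences, that a hierarchy of regions is necessary and sufficient for a stable and strategyproof mechanism. Wakasugi et al. [18] determine when two other relaxations of fairness and nonwastefulness can be met by one matching; that frontier does not involve incentives. Kannan et al. [11] use insensitive admission cutoffs and a few empty seats to obtain approximate truthfulness under maximum quotas.

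Computing a student's menu without her own report is a standard route to strategyproofness [6, 7]. Sun and Yokoo [17] learn such menus for constrained matching and evaluate their envy and waste experimentally. To our knowledge, no earlier deterministic strategyproof mechanism has been shown to have sublinear envy and waste at every profile under overlapping regional quotas.

## 2 Model

We use the model of [1]. There is a set $S$ of $n$ students, a set $C$ of $m$ colleges, and a set of contracts $X\subseteq S\times C$. Each college strictly ranks the students with whom it has a contract. Each student reports a strictly ordered list of acceptable colleges among those with which she has a contract. A *profile* $\pi$ consists of these lists.

A *matching* $Y$ assigns each student $s$ to at most one college $Y_s$ on her list. Its *enrollment vector* is $\nu(Y)\in\mathbb Z_+^m$. We write $e_c$ for the unit vector of college $c$ and $|\cdot|$ for the $L_1$ norm.

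A *hereditary constraint* is a finite, nonempty, downward closed set $F\subseteq\mathbb Z_+^m$. A matching $Y$ is *feasible* if $\nu(Y)\in F$. All constraints below are hereditary. A *market* specifies everything except the profile and is known to the mechanism.

A student *desires* $c$ in $Y$ if $c$ is on her list and she prefers it to her assignment.

**Definition 2.1 (EF-$k$ [1]).** Student $s$ has *justified envy* toward $s'$ if $s$ desires $Y_{s'}$ and that college ranks $s$ above $s'$. A matching is *EF-$k$* if every student has justified envy toward at most $k$ students. It is *fair* if it is EF-$0$.

For $\nu\in F$, the *room* at $c$ is
$$r_c(\nu)=\max\{j\in\mathbb Z_+:\nu+je_c\in F\}.$$
By heredity, room is nonincreasing in $\nu$.

**Definition 2.2 (weak nonwastefulness up to $w$ seats).** A matching $Y$ is *WNW-$w$* if it is feasible and $r_c(\nu(Y))\le w$ for every college $c$ that some student desires.

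WNW-$0$ is the weak nonwastefulness of [1, 9].

**Definition 2.3 (strategyproofness).** A mechanism maps each profile to a matching, or to a lottery over matchings. It is *strategyproof* if, whatever the others report, truthful reporting maximizes a student's probability of being assigned within each initial segment of her true list.

For deterministic mechanisms this is the usual definition. A matching is *possible* at a profile if it has positive probability there. A mechanism is EF-$k$ or WNW-$w$ if all its possible matchings are, at every profile.

Next, we introduce the parameter that governs our results.

**Definition 2.4 (exchange rate).** Let $\rho\ge1$ be an integer. A constraint $F$ has *exchange rate* $\rho$ if
$$r_c(\nu+e_{c'})\ge r_c(\nu)-\rho$$
for all $c,c'\in C$ and all $\nu\in\mathbb Z_+^m$ with $\nu+e_{c'}\in F$.

The condition always holds when $c=c'$. Passing through the coordinatewise minimum $\nu\wedge\nu'$ gives, for all $\nu,\nu'\in F$,
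$$r_c(\nu')\le r_c(\nu\wedge\nu')\le r_c(\nu)+\rho\,|\nu-\nu'|. \tag{1}$$

**Proposition 2.5.**

1. Hereditary M♮-convex constraints have rate 1.
2. A system of linear upper bounds with nonnegative coefficients has rate $\rho$ if the positive coefficients in each row differ by a factor of at most $\rho$. In particular, maximum quotas together with arbitrary regional quotas $\sum_{c\in J}\nu_c\le q_J$ have rate 1.
3. An intersection of constraints of rate $\rho$ has rate $\rho$.
4. Let $M$ be an integer matrix and $h$ an integer vector. A hereditary constraint of the form $\{\nu: M(\nu,u)\le h\text{ for some }u\in\mathbb Z_+^p\}$ has a rate that depends only on $M$.

*Proof.* Let $c\ne c'$, and suppose that $\nu+e_{c'}$ and $\nu+je_c$ are feasible.

(1) Apply the M♮ exchange axiom to these vectors at coordinate $c'$. It makes $\nu+e_{c'}+je_c$ or $\nu+e_{c'}+(j-1)e_c$ feasible.

(2) We may assume $j\ge\rho$. Consider $\nu+e_{c'}+(j-\rho)e_c$. In rows involving $c$, its load is at most that of $\nu+je_c$. In the other rows, its load equals that of $\nu+e_{c'}$.

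(3) The room in an intersection is the minimum of the rooms.

(4) Add slack variables to obtain equations. Let $v$ and $v'$ be nonnegative integer solutions extending $\nu+je_c$ and $\nu+e_{c'}$. By Graver's theorem [5], there is a finite set of integer kernel vectors, depending only on the matrix, such that every integer kernel vector is a sum of members of this set with no cancellation in any coordinate.

Decompose $v'-v$ in this way. One summand $g$ has $g_{c'}=1$, and $v+g$ is a nonnegative solution extending $\nu+e_{c'}+(j+g_c)e_c$. The largest absolute entry in the finite set therefore bounds the rate. ∎

Part 4 covers the student-project-resource constraints of [1, 14]. Use one variable for each college and each resource type, where a type consists of a capacity and a compatibility list. The numbers of resources appear only in $h$. Hence the rate depends only on $m$ and the largest resource capacity.

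## 3 Existing mechanisms

In Deferred Acceptance (DA) with quotas $q$, an unassigned student proposes to her best listed college that has not rejected her. If the college then holds more than $q_c$ students, it rejects the worst one. The outcome is fair and does not depend on the order of proposals. Each college ends with its $q_c$ best proposers, or all of them if there are fewer [3, 15, 16].

Let $D(\pi,q)$ be the resulting enrollment vector. We need a standard consequence of order independence.

**Lemma 3.1.** If $\pi$ and $\pi'$ differ in at most one student's list, then
$$|D(\pi,q)-D(\pi',q')|\le2+2|q-q'|.$$

*Proof.* Let one student enter after DA has terminated for the others. She starts a single rejection chain, which changes the enrollment vector by zero or a unit vector. Changing her list therefore changes the final vector by at most 2.

Now suppose $q_c\ge1$. Add a student who lists only $c$ and whom $c$ ranks first. If she enters first, the result is $D(\pi,q-e_c)+e_c$. If she enters last, it is within distance 1 of $D(\pi,q)$. So a unit change in the quotas changes $D$ by at most 2. The claim follows from the triangle inequality. ∎

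Serial Dictatorship [4] is strategyproof and Pareto efficient under every hereditary constraint, so it achieves $k=n-1$ and $w=0$. DA with quotas fixed in advance inside $F$ achieves $k=0$, but its waste can be linear in $n$. Sample and Deferred Acceptance [1, 14] chooses the quotas from the reports of $k$ fixed students, who need not resemble the others.

## 4 Existence of strategyproof mechanisms with little envy and waste

Table 1 summarizes the worst-case guarantees of strategyproof mechanisms. This section proves the lower bounds, and Section 5 proves the sublinear upper bounds.

**Table 1.** The number $m\ge6$ of colleges is fixed. In the last column, $\varepsilon>0$ is a small constant and $n$ is large.

| Constraints | Least $k+w$ | Least $k$ when $w=\varepsilon n$ |
|---|---|---|
| M♮-convex [12, 13] | $0$ | $0$ |
| Rate 1 | $O(\sqrt n)$ | $O(1/\varepsilon)$ |
| Fixed rate $\rho\ge2$ | $\Theta(\sqrt n)$ | $\Theta(1/\varepsilon)$ |
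| All hereditary | $\Theta(n)$ | $\Theta(n)$ |

**Theorem 4.1.** Let $k,w\ge0$ be integers and $n\ge174(k+1)(k+w+1)$. There is a market with $n$ students, six colleges, and a constraint of rate 2 in which no strategyproof mechanism, deterministic or randomized, is both EF-$k$ and WNW-$w$.

**Theorem 4.2.** Let $k,w\ge0$ be integers and $n\ge132(k+w+1)$. There is a market with $n$ students, six colleges, and a hereditary constraint in which no strategyproof mechanism, deterministic or randomized, is both EF-$k$ and WNW-$w$.

As in the two-student impossibility proof of [1], we move between profiles by reordering and truncating lists. The new difficulty is that EF-$k$ lets the mechanism make exceptions for a few students. We must therefore change many reports while keeping some student rejected. Both proofs use the following market.

**Example 4.3.** Put $d=k+w+1$ and let $N\ge22d$. For $i=1,2$ there are three colleges $x_i,y_i,z_i$ and three groups $A_i,B_i,H_i$ of $N$ students each. Any further students always report empty lists. The *initial profile* and the college rankings are:

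| Group | List | College | Ranking of groups |
|---|---|---|---|
| $A_i$ | $x_i,\ z_i,\ y_i$ | $x_i$ | $H_{3-i},\ B_i,\ A_i,\ H_i$ |
| $B_i$ | $y_i,\ x_i$ | $y_i$ | $A_i,\ B_i$ |
| $H_i$ | $x_i,\ x_{3-i}$ | $z_i$ | $A_i$ |

Each group is numbered $1,\dots,N$, and every college ranks its members in that order. Students not shown in a ranking come last.

The maximum quota of $x_i$ is $2N-8d$, and that of $y_i$ is $N$. The enrollments $a_1,a_2$ of $z_1,z_2$ are subject to one of two constraints:
$$a_1+a_2+\min(a_1,a_2)\le21d, \tag{2}$$
$$a_1,a_2\le21d\quad\text{and}\quad a_1a_2=0. \tag{3}$$

Constraint (2) describes a shared budget with a subsidy that halves the cost of seats at one of the two colleges. Its left side grows by 1 or 2 when either enrollment grows by 1. Removing two students from one college thus pays for one at the other, and the market has rate 2.

Under either constraint, $\min(a_1,a_2)\le7d$. Also, when $z_2$ is empty, the room at $z_1$ is $21d-a_1$.

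We consider the profiles obtained from the initial one by letting some members of $A_1$ *switch* to the list $(z_1,x_1,y_1)$ and some members of $H_1$ *truncate* to the list $(x_1)$. A student is *outside* a set of colleges if she is assigned to none of them.

**Lemma 4.4.** Under (2) or (3), every EF-$k$ and WNW-$w$ matching at such a profile has the following properties.

- (a) At the initial profile, each $A_i$ has a member outside $x_i$.
- (b) If $x_1$ is desired, then $z_1$ holds fewer than $21d-w$ students. If $z_1$ is also desired, then $z_2$ is nonempty, so some member of $A_2$ is outside $x_2$.
- (c) If some member of $A_2$ is outside $x_2$ and $z_1$ holds at most $7d$ students, then at most $k$ members of $A_1$ are in $x_1$.
- (d) If $21d$ students have switched and $10d$ have truncated, then nobody desires $x_1$.

*Proof.* We use two observations throughout. First, if a student desires a college, then at most $k$ students ranked below her are assigned to it.

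Second, a desired college among $x_1,x_2,y_1,y_2$ is within $w$ of its quota. Since $2N$ students rank $x_2$ first, it is always desired and holds at least $2N-8d-w$ students. Each $y_i$ holds at least $N-w$ students, because it is either desired or holds all of $B_i$.

(a) Suppose, without loss of generality, that all of $A_2$ is in $x_2$. No member of $H_1$ can then desire $x_2$, so all of $H_1$ is in $x_1$ or $x_2$. Only $N-8d$ further seats exist at $x_2$. Hence at least $8d>k$ members of $H_1$ are in $x_1$.

It follows that no member of $A_1$ desires $x_1$, so all of $A_1$ is there. By the same argument as before, all of $H_2$ is in $x_1$ or $x_2$. These two colleges now hold at least $4N$ students, which exceeds their quotas.

(b) If $x_1$ is desired, then the number of students in $z_1$ is at most
$$6N-2(2N-8d-w)-2(N-w)=16d+4w<21d-w.$$
If $z_2$ were empty, the room at $z_1$ would exceed $w$, so $z_1$ could not be desired. Finally, only members of $A_2$ list $z_2$.

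(c) A member of $A_2$ desires $x_2$, so at most $k$ members of $H_2$ are there. Suppose that more than $k$ members of $A_1$ are in $x_1$. Then nobody in $B_1\cup H_2$ desires $x_1$. Hence all of $B_1$ is in $y_1$ or $x_1$, and at least $N-k$ members of $H_2$ are in $x_1$.

Colleges $x_1$ and $y_1$ have $3N-8d$ seats, which leaves at most $N-8d+k$ for $A_1$. Counting $z_1$ as well, at most $N-d+k<N$ members of $A_1$ are matched. An unmatched member desires $y_1$, so at most $k$ members of $B_1$ are there. Then $x_1$ holds at least $2N-2k>2N-8d$ students, a contradiction.

(d) Suppose that $x_1$ is desired. By (b), some switched student is outside $z_1$, and she desires it. By (b) again, some member of $A_2$ desires $x_2$, so at most $k$ members of $H_2$ are in $x_2$.

Every other student in $x_2$ or $y_2$ belongs to $A_2$, to $B_2$, or to the untruncated part of $H_1$. These two colleges therefore hold at most $3N-10d+k$ students. They also hold at least $3N-8d-2w$. This is impossible, since $k+2w<2d$. ∎

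Strategyproofness enters only through the next lemma.

**Lemma 4.5.** Suppose that two lists of student $s$ both begin with the colleges of a set $U$, in any order. Fix the other reports and a strategyproof mechanism. If $s$ is outside $U$ in some possible matching under the first list, then the same holds under the second.

*Proof.* Apply Definition 2.3 with each list in turn as the true one. The probability that $s$ is assigned within $U$ is the same under both lists. ∎

*Proof of Theorem 4.1.* Use constraint (2) and $N=29(k+1)d$, so that $6N\le n$. Suppose that a mechanism with the stated properties exists, and take a possible matching at the initial profile. By symmetry, assume that $z_1$ holds at most $7d$ students.

Let $U=\{x_1,z_1\}$. By Lemma 4.4(a) and (c), at most $k+7d<8d$ members of $A_1$ are in $U$. So one of the first $8d$ members of $A_1$ is outside $U$.

We now repeat the following step. Suppose that member $p$ of $A_1$ is outside $U$ in a possible matching, and that no later member has switched. She has justified envy toward every later member of $A_1$ assigned within $U$. Hence one of the members $p+1,\dots,p+k+1$ is also outside $U$. Let that member switch. By Lemma 4.5, she is outside $U$ in some possible matching at the new profile, and she takes over the role of $p$.

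Each step advances $p$ by at most $k+1$. Since $8d+21d(k+1)\le N$, we can make $21d$ students switch.

The last of them desires $x_1$ and is ranked there above all of $H_1$. So one of the first $k+1$ members of $H_1$ is outside $x_1$. Let her truncate, and continue with the same step in $H_1$, using $U=\{x_1\}$ and truncation. Since $10d(k+1)\le N$, we can make $10d$ students truncate.

In some possible matching at the final profile, the last truncating student is outside $x_1$ and desires it. This contradicts Lemma 4.4(d). ∎

*Proof of Theorem 4.2.* Use constraint (3) and $N=22d$, and suppose that a mechanism with the stated properties exists. Call a matching *blocked* if $z_1$ is empty and at most $k$ members of $A_1$ are in $x_1$.

By symmetry and Lemma 4.4(a) and (c), we may assume that a blocked matching is possible at the initial profile. Moreover, every possible matching in which both $x_1$ and $z_1$ are desired is blocked. Indeed, Lemma 4.4(b) makes $z_2$ nonempty, constraint (3) makes $z_1$ empty, and Lemma 4.4(c) applies.

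In a blocked matching, more than $21d$ members of $A_1$ are outside $\{x_1,z_1\}$. Let an unswitched one switch. By Lemma 4.5, she desires both colleges in some possible matching, which is again blocked. Repeat until $21d$ students have switched.

In a blocked matching, some member of $A_1$ desires $x_1$. Hence at least $N-k>10d$ members of $H_1$ are outside $x_1$. Let an untruncated one truncate. By Lemma 4.5, she desires $x_1$ in some possible matching. By Lemma 4.4(b), some switched student desires $z_1$ in that matching, so it is again blocked.

After $10d$ truncations, we contradict Lemma 4.4(d). ∎

## 5 New mechanism

We now present the *Tiered Cutoff mechanism* (TC). Its parameter $b$ trades envy against waste.

**Theorem 5.1.** Let $F$ have exchange rate $\rho$, and put $\Gamma=(2\rho+3)^m$. For every integer $b$ with $1\le b\le n$, TC is deterministic, strategyproof, EF-$k$, and WNW-$w$, where
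$$k=16m\Gamma b,\qquad w=\rho\,\bigl(m\lceil n/b\rceil+k\bigr).$$
At each profile, one set of at most $k$ students contains both parties to every instance of justified envy. Given a membership oracle for $F$, TC runs in time polynomial in $n$, $m$, and $\log\rho$.

If $F$ consists of maximum quotas and $R$ arbitrary regional quotas, then the same statements hold with $\rho=1$ and $\Gamma=5^{\min(m,R)}$.

The construction has three stages. We first compute quotas that depend only slightly on any one report. We then turn them into cutoffs with the same property. Finally, each student faces slightly relaxed cutoffs that are computed without her report.

The last two stages need spare seats, which we set aside in advance. Let
$$t=\lceil n/b\rceil,\qquad \sigma=t+16\Gamma b.$$
Fix a maximal vector $\beta$ of $F\cap[0,\sigma]^m$, independently of the profile. Call college $c$ *active* if $\beta_c=\sigma$. By maximality, an inactive college has $r_c(\beta)=0$, and TC assigns nobody to it. The mechanism is thus intended for markets whose capacities are large compared with $\sigma$.

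The reduced constraint is
$$G=\{\nu\in\mathbb Z_+^m:\nu+\beta\in F\}.$$
Its room function is $r_c(\nu+\beta)$, so it also has rate $\rho$. If $F$ is given by maximum and regional quotas, then so is $G$, with the same regions.

### 5.1 Insensitive quotas

We let students enter one at a time, as in Adaptive DA [4]. When a college runs out of room, we fix its size but let the identities of its students change.

> **Mechanism 1: Greedy DA**
>
> Start with the empty matching. Let the students enter in a fixed order. For each entrant, make her the free student and repeat:
>
> 1. The free student proposes to her best listed college $c$ that has not rejected her. If there is none, go to the next entrant.
> 2. If $c$ has positive room under $G$, it adds her. Go to the next entrant.
> 3. Otherwise, $c$ rejects the worst among the proposer and its current students, and keeps the rest. The rejected student becomes the free student.

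Let $\gamma(\pi)\in G$ be the final enrollment vector. Enrollments never decrease. A college rejects only when its room is zero, and from then on its enrollment is constant. The run is therefore an execution of DA with quotas $\gamma(\pi)$.

Greedy DA need not be strategyproof, because a report can change these quotas. The next lemma bounds this influence independently of $n$.

**Lemma 5.2.** If $\pi$ and $\pi'$ differ in one student's list, then $|\gamma(\pi)-\gamma(\pi')|\le4\Gamma-2$.

*Proof.* Let $\nu(i)$ and $\nu'(i)$ be the enrollment vectors of the two runs after $i$ entrants, and put $\Delta(i)=|\nu(i)-\nu'(i)|$. An entrant fills at most one new seat, and only at the end of her rejection chain. So $\Delta(0)=0$ and $\Delta(i)\le\Delta(i-1)+2$.

We prove the general bound and the bound with $\Gamma=5^R$ together, using *blocks* of colleges.

- In the general case, the blocks are the $m$ single colleges. A block is *full* when its room under $G$ is zero.
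- In the regional case, the blocks are the $R$ regions. A block is *full* when its quota under $G$ is met.

Let $\tau_J$ be the first $i$ at which block $J$ is full in at least one run, if there is such an $i$. In that run, the enrollments on $J$ never change again. In the other run, they can grow by at most $\rho\Delta(\tau_J)$ in total. For single colleges this follows from (1). For regions, the unused quota in the other run is at most $\Delta(\tau_J)$. Hence, for $i\ge\tau_J$,
$$\sum_{c\in J}|\nu_c(i)-\nu'_c(i)|\le(1+\rho)\Delta(\tau_J). \tag{4}$$

Next, fix $i$ and define quotas $q$ and $q'$ as follows. If $c$ lies in a block with $\tau_J\le i$, set $q_c=\nu_c(i)$ and $q'_c=\nu'_c(i)$. Give every other college the same quota in both vectors. This is $n$ in the general case, and its maximum quota under $G$ in the regional case.

The two runs, restricted to the first $i$ entrants, are executions of DA with quotas $q$ and $q'$. A college of the first kind never exceeds its enrollment at time $i$, and rejects only after reaching it. A college of the second kind has not rejected anyone in the general case. In the regional case, it rejects exactly when its own quota is met.

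Lemma 3.1 and (4) now give
$$\Delta(i)\le2+2(1+\rho)\sum_{J:\,\tau_J\le i}\Delta(\tau_J). \tag{5}$$

List the blocks that become full as $J_1,J_2,\dots$ in nondecreasing order of $\tau_J$, and put
$$T_j=4+2(1+\rho)\sum_{l\le j}\Delta(\tau_{J_l}).$$
We claim that $\Delta(\tau_{J_j})\le T_{j-1}$. This is trivial if $\tau_{J_j}=0$. Otherwise, apply (5) at $i=\tau_{J_j}-1$ and add 2.

It follows that $T_j\le(2\rho+3)T_{j-1}$, with $T_0=4$. The last $T_j$ is therefore at most $4\Gamma$, and (5) gives $\Delta(n)\le4\Gamma-2$. ∎

### 5.2 Insensitive cutoffs

Insensitive quotas do not imply insensitive cutoffs. One additional applicant can start a rejection chain that displaces linearly many students. We stop such chains by placing dummy students at regular intervals in each ranking.

Split the ranking of each active college $c$ into $t$ consecutive, possibly empty, *tiers* of at most $b$ students. Number the tiers $1,\dots,t$ from the top, and write $\mathrm{tier}_c(s)$ for the tier of $s$. The tiers do not depend on the profile.

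The *auxiliary market* for $\pi$ is defined as follows.

- For each active college $c$, insert one dummy into its ranking immediately after each tier.
- Each such dummy lists $c$ first and a new college $c^\circ$ second. College $c^\circ$ has quota $t$ and is listed only by these dummies.
- An active college has quota $\gamma_c(\pi)+t$. An inactive college has quota 0.

Let $Z$ be the outcome of DA in this market, and let $\ell_c(\pi)$ be the number of dummies admitted by $c$.

**Lemma 5.3.** Let $c$ be active, and write $\gamma=\gamma(\pi)$ and $\ell_c=\ell_c(\pi)$.

- (a) If $\pi'$ differs from $\pi$ in one student's list, then $|\ell_c-\ell_c(\pi')|<8\Gamma$.
- (b) No student in tiers $1,\dots,\ell_c$ desires $c$ in $Z$. Every real student assigned to $c$ in $Z$ has tier at most $\ell_c+1$.
- (c) Every real student weakly prefers $Z$ to the outcome of Greedy DA.
- (d) If $r_c(\gamma+\beta)>0$, then $\ell_c=t$.

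*Proof.* (a) The enrollment of $c^\circ$ is $t-\ell_c$. By Lemmas 3.1 and 5.2, it changes by at most $2+2(4\Gamma-2)<8\Gamma$.

(b) The matching $Z$ is fair, and all dummies of $c$ list it first. So $c$ admits exactly its first $\ell_c$ dummies. A student in the first $\ell_c$ tiers who desired $c$ would have justified envy toward the last admitted dummy. A student admitted from a tier beyond $\ell_c+1$ would be the object of justified envy by the first rejected dummy.

(c) We show that every rejection of a real student in the auxiliary run also occurs in Greedy DA. Suppose not, and let the first exception be the rejection of $s$ by $c'$. Up to that moment, real students have made only proposals that they also make in Greedy DA.

College $c'$ must be active, since inactive colleges reject everyone in Greedy DA. It holds $\gamma_{c'}+t$ applicants better than $s$, of whom at least $\gamma_{c'}$ are real. These real students and $s$ all propose to $c'$ in Greedy DA, which is DA with quotas $\gamma$. So $s$ is rejected there too, a contradiction.

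(d) If $r_c(\gamma+\beta)>0$, then $c$ has positive room throughout Greedy DA. It rejects nobody, so it has exactly $\gamma_c$ proposers. By the proof of (c), it has at most $\gamma_c$ real proposers in the auxiliary run. Its quota there is $\gamma_c+t$, so it admits all its dummies. ∎

### 5.3 Strategyproof menus

> **Mechanism 2: Tiered Cutoff (TC)**
>
> For each student $s$:
>
> 1. Let $\pi^s$ be the profile with her list replaced by the empty list. Compute $\gamma(\pi^s)$ and then $\ell(\pi^s)$.
> 2. Offer her every active college $c$ with $(s,c)\in X$ and $\mathrm{tier}_c(s)\le\ell_c(\pi^s)+8\Gamma$.
> 3. Assign her the best offered college on her list, if there is one.

*Proof of Theorem 5.1.* The offers to a student do not depend on her report, and she receives her favorite among them. So TC is strategyproof.

The mechanism makes $n$ runs of Greedy DA and $n$ runs of DA, each of polynomial size. The vector $\beta$ is found by raising the coordinates in turn, using binary search. This gives the stated running time.

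Fix a profile $\pi$ and let $Y$ be the outcome. Let $\gamma$, $\ell$, and $Z$ refer to the full profile $\pi$. By Lemma 5.3(a), for every active $c$ and every $(s,c)\in X$,
$$\mathrm{tier}_c(s)\le\ell_c+1\ \Longrightarrow\ c\text{ is offered to }s\ \Longrightarrow\ \mathrm{tier}_c(s)\le\ell_c+16\Gamma. \tag{6}$$
Let $W_c$ be the set of students in tiers $\ell_c+1,\dots,\ell_c+16\Gamma$ of $c$. Then $|W_c|\le16\Gamma b$.

*Envy.* Suppose that $s$ has justified envy toward $s'$ at $c$. Then $c$ is active, and it is offered to $s'$ but not to $s$. By (6),
$$\ell_c+1<\mathrm{tier}_c(s)\le\mathrm{tier}_c(s')\le\ell_c+16\Gamma.$$
Both students therefore belong to $\bigcup_cW_c$, which has at most $16m\Gamma b=k$ members. In particular, $Y$ is EF-$k$.

*Feasibility.* By Lemma 5.3(b) and (6), each student is offered the college she receives in $Z$, if any. So she weakly prefers $Y$ to $Z$.

Suppose that $Y_s=c$ and $s\notin W_c$. By (6), $\mathrm{tier}_c(s)\le\ell_c$, so $s$ does not desire $c$ in $Z$. Since she weakly prefers $Y$, we must have $Z_s=c$. Consequently,
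$$\nu_c(Y)\le\gamma_c+t+|W_c|\le\gamma_c+\sigma=\gamma_c+\beta_c.$$
Inactive colleges are empty. Thus $\nu(Y)\le\gamma+\beta\in F$, and $Y$ is feasible.

*Waste.* By Lemma 5.3(c), everyone matched by Greedy DA is matched in $Z$, and hence in $Y$. So $|\nu(Y)|\ge|\gamma|$. Since $\nu(Y)\le\gamma+\beta$, this gives
$$|\gamma+\beta-\nu(Y)|=|\gamma|+|\beta|-|\nu(Y)|\le m\sigma. \tag{7}$$

Suppose that $s$ desires $c$ in $Y$. We claim that $r_c(\gamma+\beta)=0$. If $c$ is inactive, this follows from $r_c(\beta)=0$. If $c$ is active, it is not offered to $s$, so (6) gives $\ell_c+1<\mathrm{tier}_c(s)\le t$. The claim then follows from Lemma 5.3(d).

Finally, (1) and (7) give
$$r_c(\nu(Y))\le\rho m\sigma=\rho(mt+k)=w. \qquad ∎$$

Combining Theorems 4.1 and 5.1 determines the order of the trade-off.

**Corollary 5.4.** Fix $m\ge6$ and $\rho\ge2$. Consider the pairs $(k,w)$ such that every market with $n$ students, $m$ colleges, and exchange rate $\rho$ admits a strategyproof, EF-$k$, and WNW-$w$ mechanism.

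1. The least value of $k+w$ is $\Theta(\sqrt n)$.
2. There is a constant $K=K(m,\rho)$ such that, for $K\sqrt n\le w\le n/K$, the least value of $k$ is $\Theta(n/w)$.

The upper bounds hold for every fixed $m$ and every fixed $\rho\ge1$.

*Proof.* (1) For the upper bound, take $b=\lceil\sqrt n\rceil$ in Theorem 5.1. For the lower bound, Theorem 4.1 gives $174(k+w+1)^2>n$. When $m>6$, add colleges with quota zero.

(2) Take $b=\lceil2\rho mn/w\rceil$. Then $k=O(n/w)$, and the waste is at most $w/2+\rho m+\rho k$. Since $n/w\le w/K^2$, this is at most $w$ when $K$ is large enough.

For the lower bound, if $k\ge w$ then $k\ge n/w$. Otherwise $k+w+1\le2w$, and Theorem 4.1 gives $k+1>n/(348w)$. For $K\ge696$, this implies $k\ge n/(696w)$. ∎

## 6 Conclusions and future works

For a fixed number of colleges, a bounded exchange rate is enough to make both envy and waste sublinear under exact strategyproofness. With at least six colleges and a fixed rate of at least 2, their optimal sum is $\Theta(\sqrt n)$. For general hereditary constraints it is $\Theta(n)$. The fixed $k$ sought in [1] is incompatible with exact weak nonwastefulness. Under a bounded exchange rate, it becomes achievable in large markets once waste $\varepsilon n$ is allowed, for any $\varepsilon>0$.

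Three questions remain open.

1. Our $\Omega(\sqrt n)$ bound uses the nonconvex constraint (2). Do overlapping regional quotas admit a better guarantee?
2. With $w=0$ and a fixed rate of at least 2, the least $k$ lies between $\Omega(\sqrt n)$ and $n-1$. What is its order?
3. Can the dependence on the number of colleges be made polynomial? The present constants give no useful guarantee in small markets such as those simulated in [1].

## References

[1] S.-H. Cho, K. Kimura, K. Liu, K.-g. Liu, Z. Liu, Z. Sun, K. Yahiro, and M. Yokoo. Fairness and efficiency trade-off in two-sided matching. *AAMAS*, 2024. arXiv:2402.01084.

[2] S.-H. Cho, M. Koshimura, P. Mandal, K. Yahiro, and M. Yokoo. Impossibility of weakly stable and strategy-proof mechanism. *Economics Letters* 217:110675, 2022.

[3] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69(1):9–15, 1962.

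[4] M. Goto, F. Kojima, R. Kurata, A. Tamura, and M. Yokoo. Designing matching mechanisms under general distributional constraints. *American Economic Journal: Microeconomics* 9(2):226–262, 2017.

[5] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming* 9:207–226, 1975.

[6] P. J. Hammond. Straightforward individual incentive compatibility in large economies. *Review of Economic Studies* 46(2):263–282, 1979.

[7] T. Hashimoto. The generalized random priority mechanism with budgets. *Journal of Economic Theory* 177:708–733, 2018.

[8] Y. Kamada and F. Kojima. Efficient matching under distributional constraints: Theory and applications. *American Economic Review* 105(1):67–99, 2015.

[9] Y. Kamada and F. Kojima. Stability concepts in matching under distributional constraints. *Journal of Economic Theory* 168:107–142, 2017.

[10] Y. Kamada and F. Kojima. Stability and strategy-proofness for matching with constraints: A necessary and sufficient condition. *Theoretical Economics* 13:761–793, 2018.

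[11] S. Kannan, J. Morgenstern, A. Roth, and Z. S. Wu. Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy). *SODA*, 2015. arXiv:1407.2640.

[12] K. Kimura, K.-g. Liu, Z. Sun, K. Yahiro, and M. Yokoo. Multi-stage generalized deferred acceptance mechanism: Strategyproof mechanism for handling general hereditary constraints. arXiv:2309.10968, 2023.

[13] F. Kojima, A. Tamura, and M. Yokoo. Designing matching mechanisms under constraints: An approach from discrete convex analysis. *Journal of Economic Theory* 176:803–833, 2018.

[14] K.-g. Liu, K. Yahiro, and M. Yokoo. Strategyproof mechanism for two-sided matching with resource allocation. *Artificial Intelligence* 316:103855, 2023.

[15] D. G. McVitie and L. B. Wilson. The stable marriage problem. *Communications of the ACM* 14(7):486–490, 1971.

[16] A. E. Roth and M. A. O. Sotomayor. *Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis*. Cambridge University Press, 1990.

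[17] Z. Sun and M. Yokoo. MenuNet: A strategy-proof mechanism for matching markets. arXiv:2605.03216, 2026.

[18] T. Wakasugi, Z. Sun, K. Kimura, and M. Yokoo. Compatible $k$-relaxations of fairness and non-wastefulness under hereditary constraints. arXiv:2605.00134, 2026.
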